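# A dual-active-set algorithm for positive semi-definite quadratic programming in floating-point arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boland (1997) extended the dual-active-set method of Goldfarb and Idnani to positive semi-definite quadratic programs and proved finite termination in exact arithmetic. We prove termination and accuracy for a regularized version of the method in floating-point arithmetic, for every rule for choosing the violated constraint. Suppose there are $n$ variables and $m$ constraints, the data have norm at most one, and there is no overflow or underflow. For unit roundoff $u$, the error level is $\delta=O((n+m)^8u\log^5(1/u))$, provided this is below an absolute constant. The algorithm returns either a point satisfying the optimality conditions with normwise relative residuals at most $\delta$, or a certificate of infeasibility for a constraint matrix within $\delta$ of the given one. It makes $O(\log\log(1/u))$ runs, each with fewer than $2^{m+1}$ activations. No extended precision is used, and nothing is assumed about rank, conditioning or degeneracy.

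*Keywords:* Quadratic programming; Positive semi-definite; Active-set method; Rounding error; Finite termination

## 1. Introduction

Active-set methods are a standard tool for the positive semi-definite quadratic programming problem (SDQPP)

$$\min\ \tfrac12x^TQx+p^Tx\quad\text{subject to}\quad C^Tx\ge b,$$

where $Q$ is symmetric positive semi-definite, $x\in\mathbb R^n$ and $b\in\mathbb R^m$. Goldfarb and Idnani [12] gave a dual method for positive definite $Q$. Boland [5, Theorem 3] extended it to the SDQPP and proved that it finds a solution or detects infeasibility in finitely many steps, whichever violated constraints are chosen. That extension begins with two rank determinations and a simplex first phase. Later treatments of the semi-definite case use shifted problems [10] or proximal iterations [2]; see also the recent account [19]. These termination results concern exact arithmetic.

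Much less is known in floating-point arithmetic. Stable factorizations control the error in a single step [4,12], but Ogryczak [17] showed that even a simplex method so equipped need not solve a nearby problem. Fletcher's methods [8,9] terminate in the presence of rounding errors, but we know of no a priori bound on their final error. The EXPAND anti-cycling procedure can cycle [13]. Arnström and Axehill [1] certify the effect of errors computationally, for a given parametric family. Casablanca et al. [6] show that each linear program has some precision at which the simplex method makes its exact decisions. Neuenhofen and Bellavia [16] give a stability analysis free of rank and conditioning assumptions, for an interior-point method.

In this paper we carry Boland's theorem over to floating-point arithmetic, for a regularized form of the algorithm. Write $N=n+m$, and scale the objective and the constraints so that

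$$\|Q\|,\ \|C\|,\ \|p\|,\ \|b\|\le1. \tag{1}$$

All norms are Euclidean or spectral, and the data are machine numbers. Under the assumptions of Section 3.1, and for every selection rule, the algorithm stops with one of the following.

**(I)** A pair $(x,\lambda)$ that is an exact solution and multiplier for the SDQPP with data $(Q,C,p+\Delta p,b+\Delta b)$, where
$$\|\Delta p\|\le\delta(1+\|x\|+\|\lambda\|),\qquad \|\Delta b\|\le\delta(1+\|x\|).$$

**(II)** A vector $\mu\ge0$ with $b^T\mu>0$ and $(C+\Delta C)\mu=0$ for some $\|\Delta C\|\le\delta$. Thus $(C+\Delta C)^Tx\ge b$ has no solution.

Here $\delta=O(N^8u\log^5(1/u))$, and $u$ must be small enough for this to be below an absolute constant. Accuracy $\delta$ therefore needs only
$$\log_2(1/\delta)+O(\log N+\log\log(1/\delta))$$
bits. The leading coefficient is best possible, since merely rounding an exact solution generally leaves residuals of order $u$. We know of no published active-set method with such a guarantee, even for $Q=0$.

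Section 2 recalls the exact method and explains the difficulty. Section 3 analyses individual steps. Section 4 presents the algorithm and proves termination and accuracy.

## 2. The dual-active-set method in exact arithmetic

The method maintains an active set $\mathcal A$, the solution of the equality program for $\mathcal A$, and nonnegative multipliers. To *activate* a violated constraint $j$, it moves towards the solution for $\mathcal A\cup\{j\}$. If a multiplier reaches zero on the way, that constraint is dropped and the direction is recomputed. This is Boland's look-ahead form of the step; compare also the inner loop of Lawson and Hanson [15]. Each activation increases the value of the equality program, so no active set recurs.

Regularizing both $x$ and the multipliers by $\varepsilon$ makes all the linear systems quasi-definite [21,11]. A violation of size $\tau$ then guarantees an increase only of order $\varepsilon\tau^2$. If $\varepsilon$ and $\tau$ are near $u$, this is far below the rounding error in the objective, and the usual argument fails.

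We use three devices.

1. Displacements are measured from a nested family of origins, so errors are proportional to the distance travelled. This draws on iterative refinement [22] and residual replacement [20].
2. The Hessian of the Lagrangian increases by $\kappa I$ from each level to the next. A displacement $d$ made at one level thus gains an extra $\frac12\kappa\|d\|^2$ at the level above. For the multipliers this is a proximal term [18]. For $x$ it has the opposite sign.
3. An origin is abandoned only when few activations have been made near the boundary of its region. This adapts the region-growing argument of graph decomposition [3].

## 3. Steps in floating-point arithmetic

### 3.1. The arithmetic and the parameters

We make two assumptions. Subject to them, the rounding errors are arbitrary.

**(A1)** Each scalar operation has relative error at most $u$. Comparisons, integer counters and scalings by powers of two are exact. There is no overflow or underflow.

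**(A2)** There is a power of two $\eta$, with $Nu\le\eta\le\frac12$, such that the following holds for every principal submatrix $H$ of the matrices $W_k$ below. A computed product $Hd$ has error at most $\eta\|d\|$, and the computed solution $d$ of $Hd=h$ satisfies $\|Hd-h\|\le\eta\|d\|$.

Let $M$ be the least power of two with $M\ge c_0N\log_2(1/\eta)$, where $c_0$ is a sufficiently large absolute constant. Let $K$ be the least integer with $(32M)^{-K}\le\eta$, so that $M\ge c_0NK$. Put

$$\kappa=M^3\eta,\qquad \varepsilon=M^5\eta,\qquad\text{and assume }\varepsilon\le\tfrac12. \tag{2}$$

For $0\le k\le K$ define

$$W_k=\begin{pmatrix}Q+\varepsilon I&-C\\-C^T&-\varepsilon I\end{pmatrix}-(K-k)\kappa I .$$

Then $\|W_k\|\le3$ and $W_k=W_{k-1}+\kappa I$.

Householder QR gives the exact solution of a system whose columns and right-hand side have relative perturbations $O(N^2u)$ [14, Theorems 19.4 and 19.5]. It cannot break down here, because (3) below bounds the singular values of $H$ from below by $3\varepsilon/4$. With ordinary matrix–vector products, (A2) therefore holds with $\eta=O(N^3u)$. This allows for rounding the diagonal of $W_k$, and gives $\varepsilon=O(N^8u\log^5(1/u))$.

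In the proofs, $O(\cdot)$ hides absolute constants independent of $k$ and $c_0$. We take $c_0$, and hence $M$, large compared with these finitely many constants. Norms, path lengths and thresholds used in tests are computed with relative error $O(\eta)$, and our inequalities allow for this.

### 3.2. Solvability of the equality programs

Vectors $v\in\mathbb R^N$ have $n$ primal coordinates and one coordinate $v_i$ for each constraint $i$. Let $F=F(\mathcal A)$ consist of the primal coordinates and those in $\mathcal A$.

A *local problem* consists of a level $k$, a vector $g\in\mathbb R^N$, lower bounds $\ell\in\mathbb R^m$ and a radius $R>0$. Its Lagrangian is
$$L(v)=g^Tv+\tfrac12v^TW_kv .$$
The regularized SDQPP corresponds to $k=K$, $g=(p,b)$ and $\ell=0$. A positive constraint coordinate of $\nabla L$ indicates a violation.

A point $v$ is *on the face of* $\mathcal A$ if $v_i=\ell_i$ for every constraint $i\notin\mathcal A$. It is *feasible* if $v_i\ge\ell_i$ for every constraint $i$. Write
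$$\operatorname{res}(\mathcal A,v)=\|\nabla L(v)_{F}\|.$$

**Proposition 1.** *For every $\mathcal A$, exactly one point $z(\mathcal A)$ on the face of $\mathcal A$ has zero residual. Put $\varphi(\mathcal A)=L(z(\mathcal A))$. Every $v$ on this face satisfies*
$$\|v-z(\mathcal A)\|\le 2\operatorname{res}(\mathcal A,v)/\varepsilon,\qquad |L(v)-\varphi(\mathcal A)|\le\operatorname{res}(\mathcal A,v)^2/\varepsilon .$$

**Proof.** Let $J=\operatorname{diag}(I_n,-I_m)$. The terms in $C$ cancel in $d^TJW_kd$, so
$$d^TJW_kd\ge(\varepsilon-K\kappa)\|d\|^2\ge\tfrac34\varepsilon\|d\|^2. \tag{3}$$
Hence $\|(W_kd)_F\|\ge\frac34\varepsilon\|d\|$ whenever $d$ is supported on $F$. This gives existence, uniqueness and the first bound. The second follows from the identity
$$L(\hat v)-L(v)=\tfrac12\bigl(\nabla L(v)+\nabla L(\hat v)\bigr)^T(\hat v-v). \tag{4}$$
□

The point $z(\mathcal A)$ need not be feasible. It is used only in the analysis.

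### 3.3. The look-ahead step

We store a point $v$ and an approximation $w$ to its gradient. The following procedure drives $w_F$ to zero, dropping constraints as necessary.

```
Move:
  Λ ← 0
  loop
    solve (W_k)_FF d_F = −w_F, and set d = 0 outside F
    t ← minimum of 1 and all (v_i − ℓ_i)/(−d_i) with i ∈ A, d_i < 0
    v ← v + t d, raising to ℓ_i any v_i that falls below ℓ_i
    w_F ← (1 − t) w_F;   w_i ← w_i + t (W_k d)_i for i ∉ F
    Λ ← Λ + t‖d‖
    if t = 1 then exit
    for one i attaining the minimum, set v_i ← ℓ_i and A ← A \ {i}
```

**Lemma 1.** *Let Move start from a feasible point $v^0$ on the face of $\mathcal A$. Suppose that $w$ has just been computed as $g+W_kv^0$, or that $v^0=0$ and $w=g$. Let $h$ be the initial value of $\|w_F\|$, and let $\Lambda$ be the sum of $t\|d\|$ over all passes.*

*Then Move makes at most $N$ passes, keeps $v$ feasible on the current face, and ends with $w_F=0$ and $\Lambda\le4h/\varepsilon$. Each pass changes $v$ by $td$ plus a vector supported on $F$ of norm $O(u)(\|v^0\|+\Lambda)$. Before and after each pass,*
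$$\nabla L(v)=\Theta w+\xi,\qquad \Theta\text{ diagonal},\qquad\|\Theta-I\|=O(\eta), \tag{5}$$
*with $\|\xi\|=O(\eta)(\|v^0\|+\Lambda)$.*

**Proof.** Every pass but the last drops a constraint, and the last sets $w_F=0$. By (3) and (A2), $\|d\|\le2\|w_F\|/\varepsilon$. If the step lengths are $t_1,t_2,\dots$, then pass $q$ begins with $\|w_F\|\le2h\prod_{i<q}(1-t_i)$. Since $\sum_qt_q\prod_{i<q}(1-t_i)\le1$, we obtain $\Lambda\le4h/\varepsilon$.

The ratios have relative error $O(u)$. So $v_i+td_i$ lies below $\ell_i$ by at most $O(u)t|d_i|$, and for the dropped index it is within this distance of $\ell_i$. The new point is therefore $v+td+O(u)(\|v\|+t\|d\|)$. As $Nu\le\eta$, all the points have norm at most $2(\|v^0\|+\Lambda)$.

Initially (5) holds with $\|\Theta-I\|=O(u)$ and $\|\xi\|\le\eta\|v^0\|$. By (A1) and (A2), the new stored gradient $w^+$ satisfies, both on $F$ and off it,
$$w+tW_kd=\Theta'w^++O(\eta)t\|d\|,$$
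with $\Theta'$ diagonal and $\|\Theta'-I\|=O(u)$. A pass thus replaces $\Theta$ by $\Theta\Theta'$ and changes $\xi$ by $O(\eta)t\|d\|+O(u)\|v\|$. Summing over the passes proves (5). □

### 3.4. Activation and refinement

An activation always starts at the origin of a local problem, so its errors are proportional to its own length.

**Lemma 2.** *Suppose that $0$ is feasible on the face of $\mathcal A$, that $g_F=0$, and that $g_j>R$. Add $j$ to $\mathcal A$ and apply Move with $v=0$ and $w=g$, obtaining $(\mathcal A^+,v^+)$. Then*
$$R<4\Lambda,\quad\|v^+\|\le2\Lambda,\quad\operatorname{res}(\mathcal A^+,v^+)=O(\eta\Lambda),\quad\varphi(\mathcal A^+)\ge\frac{\varepsilon\Lambda^2}{5N}.$$

**Proof.** Suppose a pass begins with $w_F=\gamma e_j$ and $\gamma>0$, as the first does. Here $e_j$ is the $j$th unit vector. By (3) and (A2),
$$\gamma d_j\ge\tfrac12\varepsilon\|d\|^2>0.$$
So $j$ is not dropped, and the next pass, if there is one, has the same form.

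Lemma 1 gives $\|v^+\|\le(1+O(\eta))\Lambda$ and the residual bound. Coordinate $j$ of that residual gives $g_j\le4\Lambda$. Hence $R<4\Lambda$, and $\gamma=O(\Lambda)$ in every pass.

By (5), the gradient on $F$ at each end of a pass is within $O(\eta\Lambda)$ of the stored nonnegative multiple of $e_j$. By (4), the pass increases $L$ by at least
$$\tfrac12\gamma td_j-O(\eta\Lambda)\,t\|d\|-O(u\Lambda^2).$$
The first term is at least $\frac14\varepsilon\|td\|^2$. Summing and using the Cauchy–Schwarz inequality gives $L(v^+)\ge(\varepsilon/(4N)-O(\eta))\Lambda^2$. Proposition 1 completes the proof. □

Accumulated errors are removed as follows.

```
Refine:
  repeat   w ← g + W_k v;  Move   until Λ ≤ R + ‖v‖
```

**Lemma 3.** *Let $v$ be feasible on the face of $\mathcal A$, and put $\alpha=\operatorname{res}(\mathcal A,v)+\eta\|v\|$. Then Refine terminates, and its output $(\mathcal A^+,v^+,w^+)$ satisfies*
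$$|\varphi(\mathcal A^+)-\varphi(\mathcal A)|=O(\alpha^2/\varepsilon).$$
*Moreover, $w^+$ vanishes on $F(\mathcal A^+)$, and (5) holds with $\|\xi\|=O(\eta)(R+\|v^+\|)$.*

**Proof.** Let $v^q$ and $\alpha_q$ be the values of $v$ and $\alpha$ at the start of round $q$. By Lemma 1, this round has $h=O(\alpha_q)$, and both $\Lambda$ and the total distance moved are $O(\alpha_q/\varepsilon)$. The gradient on $F$ is $O(\alpha_q)$ at both ends of each pass. By (4), $L$ changes by $O(\alpha_q^2/\varepsilon)$. Also,
$$\alpha_{q+1}=O(\eta)(\|v^q\|+\Lambda)=O(\eta)(\|v^{q+1}\|+\Lambda).$$

If the stopping test fails, then $\Lambda\ge\frac12(R+\|v^{q+1}\|)$. In that case $\alpha_{q+1}=O(\eta\Lambda)\le\frac12\alpha_q$ and $R=O(\alpha_q/\varepsilon)$. So the test can fail only finitely often, and the changes in $L$ sum to $O(\alpha^2/\varepsilon)$. The first and last residuals are $O(\alpha)$, so Proposition 1 gives the bound on $\varphi$.

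In the last round $\|v^q\|+\Lambda=O(R+\|v^+\|)$, and Lemma 1 gives the remaining claims. □

**Definition 1.** A triple $(\mathcal A,v,w)$ is *settled* if $v$ is feasible on the face of $\mathcal A$, $w_F=0$, and (5) holds with $\|\xi\|=O(\eta)(R+\|v\|)$, the constants being those of Lemma 3.

## 4. The dual-active-set method in floating-point arithmetic

### 4.1. Moving the origin

A settled triple $(\mathcal A,v,w)$ at level $k\ge1$ defines a *child problem* at level $k-1$. Its data are $g'=w$ and the computed differences $\ell'_i=\ell_i-v_i$. Primes refer to the child throughout.

The triple $(\mathcal A,0,w)$ is settled for the child with no error at all. In particular, $z'(\mathcal A)=0$ and $\varphi'(\mathcal A)=0$.

Let $v'$ be a feasible point of the child on the face of $\mathcal S$. To form $v\oplus v'$, compute $v+v'$, set each constraint coordinate outside $\mathcal S$ to $\ell_i$, and raise to $\ell_i$ any other constraint coordinate that is below $\ell_i$. The result is feasible on the face of $\mathcal S$. Since $\ell_i'$ has relative error at most $u$,
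$$\|(v\oplus v')-v-v'\|=O(u)(\|v\|+\|v'\|). \tag{6}$$

For any local problem, define
$$\psi(\mathcal S)=\varphi(\mathcal S)+\tfrac12\kappa\|z(\mathcal S)\|^2 .$$
The next lemma shows that the child's $\psi$ measures progress in the parent.

**Lemma 4.** *Let $(\mathcal A,v,w)$ be settled, with $R+\|v\|\le100M\sigma$. Let $v'$ be on the face of $\mathcal S$ in the child, with $\|v'\|\le\sigma$ and $\operatorname{res}'(\mathcal S,v')\le\kappa\sigma$. Let $\hat v$ be on the face of $\mathcal S$ in the parent, and suppose that (6) holds with $\hat v$ in place of $v\oplus v'$. Then*
$$\operatorname{res}(\mathcal S,\hat v)=O(\kappa\sigma),\qquad\varphi(\mathcal S)-\varphi(\mathcal A)=\psi'(\mathcal S)+O(\kappa\sigma^2/M^2).$$

**Proof.** Put $y=\hat v-v$. Both $y$ and $v'$ vanish outside $E=F(\mathcal A)\cup F(\mathcal S)$. The vector $w$ vanishes on $F(\mathcal A)$ and equals $\nabla L'(v')-W_{k-1}v'$. Hence $\|w_E\|\le4\sigma$. Also $\|y-v'\|$ and $\|\xi\|$ are $O(\eta M\sigma)$.

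Using (5) and $W_k=W_{k-1}+\kappa I$, we obtain
$$\nabla L(\hat v)_{F(\mathcal S)}=(\nabla L'(v')+\kappa v')_{F(\mathcal S)}+O(\eta M\sigma)$$
and
$$L(\hat v)-L(v)=(\Theta w+\xi)^Ty+\tfrac12y^TW_ky=L'(v')+\tfrac12\kappa\|v'\|^2+O(\eta M\sigma^2).$$

The first formula proves the residual bound. The residuals of $v$, $\hat v$ and $v'$ are thus all $O(\kappa\sigma)$. By Proposition 1, replacing these points in the second formula by $z(\mathcal A)$, $z(\mathcal S)$ and $z'(\mathcal S)$ introduces an error $O(\kappa^2\sigma^2/\varepsilon)$. Finally, $\eta M=\kappa^2/\varepsilon=\kappa/M^2$. □

### 4.2. The algorithm

The active set is global. All other variables belong to the current call. A call may either *return* or *halt*, and a halt is passed up through every level.

```
Run:                                  (the call of level K)
  g ← (p, b);  ℓ ← 0;  R ← 1;  A ← ∅;  v ← 0;  Refine
  loop  Advance((1 + ‖v‖)/(32M))

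Advance(R′):                          (executed within a call of level k)
  v′ ← Call(k − 1, w, ℓ′, R′), where ℓ′_i = ℓ_i − v_i
  v ← v ⊕ v′
  if the child halted then halt with v, else Refine

Call(k, g, ℓ, R):                     (0 ≤ k < K)
  v ← 0;  w ← g
  if k = 0 then
    if g_j ≤ R for every constraint j then halt with v
    choose any j with g_j > R
    A ← A ∪ {j};  Move;  return v                    (an activation)
  for ν = 0, 1, …, M do
    while ‖v‖ < ρ_ν := (M + ν)R/(2M) do Advance(R/(32M))
    T_ν ← number of activations made so far within this call
    if ν ≥ 1 and T_ν − T_(ν−1) ≤ T_ν/(2K) then return v
  return v
```

Constraints enter the active set only at level $0$, and the choice of $j$ may depend on the whole history. By the definition of $K$, the tolerance at that level is at most $2\eta(1+\|v\|)$, where $v$ is the point held at level $K$.

### 4.3. Finite termination

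An activation *visits* the set that is active just before it. Suppose a call of level $1\le k<K$ returns with loop index $\nu$. Its first $T_{\nu-1}$ activations are *early* in that call, and the others are *late*. The single activation of a level $0$ call is early in that call. Since $T_0\ge1$, every call that returns visits its initial active set early.

**Definition 2.** A call of level $k<K$ is *regular* if the following hold in its own local problem.

(a) Every set $\mathcal S$ visited within the call satisfies $\|z(\mathcal S)\|\le2R$ and $\psi(\mathcal S)\ge-\kappa R^2/M^2$.

(b) If the call returns $(\mathcal A^+,v^+)$, there is $\sigma\ge\max\{2R,\|v^+\|\}$ such that $\operatorname{res}(\mathcal A^+,v^+)\le\kappa\sigma$ and
$$\psi(\mathcal A^+)-\psi(\mathcal S)\ge\begin{cases}\kappa\sigma^2/(100M)&\text{if $\mathcal S$ is visited early},\\[2pt] \kappa\sigma^2/(100M)-3\kappa R^2&\text{for every visited }\mathcal S.\end{cases}$$

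**Lemma 5.** *Consider a call of level $1\le k\le K$ whose children are regular. Let child $a=0,1,\dots$ start from the settled triple $(\mathcal A_a,v_a,w_a)$ with radius $R_a$. If it visits $\mathcal S$, then*
$$\|z(\mathcal S)-v_a\|\le3R_a,\qquad\varphi(\mathcal S)\ge\varphi(\mathcal A_a)-O(\kappa R_a^2/M^2). \tag{7}$$
*If it also returns, then*
$$\varphi(\mathcal A_{a+1})-\varphi(\mathcal S)\ge\begin{cases}\kappa R_a^2/(50M)&\text{if $\mathcal S$ is visited early in child }a,\\[2pt] -3\kappa R_a^2&\text{in every case.}\end{cases}\tag{8}$$
*The values $\varphi(\mathcal A_a)$ increase, and a set visited early in one child is not visited in any later child.*

**Proof.** The choice of radii gives $R+\|v_a\|\le100MR_a$. Apply Lemma 4 with $v'=z'(\mathcal S)$ and $\sigma=2R_a$. Take $\hat v$ equal to $v_a+v'$ on $F(\mathcal S)$ and to $\ell$ elsewhere. This gives
$$\varphi(\mathcal S)-\varphi(\mathcal A_a)=\psi'(\mathcal S)+O(\kappa R_a^2/M^2). \tag{9}$$
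Proposition 1 also gives $\|z(\mathcal S)-\hat v\|=O(R_a/M^2)$. Together with (a), these prove (7).

Suppose the child returns $(\mathcal A^+,v^+)$. Apply Lemma 4 with $\sigma$ from (b) and $\hat v=v_a\oplus v^+$. Refine then starts with $\alpha=O(\kappa\sigma)$, so Lemma 3 gives
$$\varphi(\mathcal A_{a+1})-\varphi(\mathcal A_a)=\psi'(\mathcal A^+)+O(\kappa\sigma^2/M^2).$$
Subtract (9) and use (b). The error terms total at most $\kappa\sigma^2/(200M)$, and $\sigma\ge2R_a$, so (8) follows. Taking $\mathcal S=\mathcal A_a$ shows that $\varphi(\mathcal A_{a+1})>\varphi(\mathcal A_a)$.

Finally, suppose $\mathcal S$ is visited early in child $a$ and again in child $c>a$. If $k<K$, then $R_c=R_a$. If $k=K$, then (7) gives $\|v_c-v_a\|\le3R_a+3R_c$, and the formula for the radii gives $R_c\le2R_a$. In either case,
$$\varphi(\mathcal A_c)-O(\kappa R_a^2/M^2)\le\varphi(\mathcal S)\le\varphi(\mathcal A_c)-\kappa R_a^2/(50M).$$
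This is impossible for large $M$. □

**Lemma 6.** *Every call of level $k<K$ is regular.*

**Proof.** We use induction on $k$. At level $0$, only the initial set can be visited, and it has $z=0$ and $\psi=0$. Lemma 2 gives (b) with $\sigma=8\Lambda$.

Let $k\ge1$. Lemma 5 applies with $R_a=R/(32M)$. Every child starts with $\|v_a\|\le(1+O(\eta))R$ and $\varphi(\mathcal A_a)\ge\varphi(\mathcal A_0)=0$. Hence (7) gives (a).

Suppose the call returns $(\mathcal A^+,v^+)$ with loop index $\nu\ge1$. Put
$$\sigma=\max\{2R,\|v^+\|\},\qquad\zeta=\|z(\mathcal A^+)\|.$$
The final triple is settled and $\|v^+\|\ge(1-O(\eta))\rho_\nu$. Its residual is therefore $O(\eta)\|v^+\|\le\kappa\sigma$. By Proposition 1, $\zeta=(1+O(M^{-5}))\|v^+\|$, and in particular $\zeta\ge\sigma/4$. By (8) and the increase of $\varphi(\mathcal A_a)$, every visited $\mathcal S$ satisfies
$$\varphi(\mathcal A^+)-\varphi(\mathcal S)\ge-\kappa R^2/M^2. \tag{10}$$
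With $\|z(\mathcal S)\|\le2R$, this gives
$$\psi(\mathcal A^+)-\psi(\mathcal S)\ge\kappa\sigma^2/32-3\kappa R^2,$$
which implies the second inequality in (b).

If $\mathcal S$ is visited early, it is visited by a child that started with $\|v_a\|\le(1+O(\eta))\rho_{\nu-1}$. By (7),
$$\|z(\mathcal S)\|\le\rho_{\nu-1}+R/(8M)\le R.$$
We claim that $\zeta-\|z(\mathcal S)\|\ge\sigma/(8M)$. When $\sigma=2R$, this follows from $\rho_\nu-\rho_{\nu-1}=R/(2M)$. When $\sigma>2R$, it follows from $\zeta\ge0.9\sigma$ and $\|z(\mathcal S)\|\le\sigma/2$. Therefore $\zeta^2-\|z(\mathcal S)\|^2\ge\sigma^2/(32M)$, and (10) gives
$$\psi(\mathcal A^+)-\psi(\mathcal S)\ge\frac{\kappa\sigma^2}{64M}-\frac{\kappa R^2}{M^2}\ge\frac{\kappa\sigma^2}{100M}.$$
□

An active set may still recur, but only after a late visit. The exit test makes late visits scarce.

**Theorem 1.** *Assume (1), (2), (A1) and (A2). For every selection rule, the first $T\ge1$ activations of Run visit more than $T/2$ distinct sets. In particular, Run halts after fewer than $2^{m+1}$ activations.*

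**Proof.** First let $T\le2^{m+1}$. Consider a call of level $1\le k<K$ that returns before activation $T$. If its exit test had failed for every $\nu=1,\dots,M$, then
$$T_M>\Bigl(1-\frac1{2K}\Bigr)^{-M}T_0\ge e^{M/(2K)}\ge e^{c_0N/2}>T,$$
which is impossible. So at most a fraction $1/(2K)$ of its activations are late in it. Calls of the same level contain disjoint sets of activations. Summing over the levels, fewer than $T/2$ of the first $T$ activations are late in any such call.

Suppose two of the first $T$ activations visit the same set. They lie in different children of the lowest call containing both. By Lemmas 5 and 6, the earlier one is late in its child, and that child returned before the later activation. Thus the activations not counted as late visit distinct sets, and there are more than $T/2$ of them.

There are only $2^m$ sets, so $T=2^{m+1}$ cannot occur. Every call that returns contains an activation, and Move and Refine are finite. Hence Run halts. □

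### 4.4. Accuracy of a run

**Theorem 2.** *Under the assumptions of Theorem 1, let Run halt with $v=(x,\lambda)$. Then $\lambda\ge0$, and there is $s\ge0$ with $s^T\lambda=0$ such that*
$$\left\|\begin{pmatrix}Qx+p-C\lambda+\varepsilon x\\ C^Tx-b-s+\varepsilon\lambda\end{pmatrix}\right\|\le\frac{\varepsilon}{M^2}(1+\|v\|). \tag{11}$$
*If the SDQPP has an optimal primal–dual pair $v^*$, then also $\|v\|\le1+2\|v^*\|$.*

**Proof.** Let $\mathcal A$ be the final active set, and consider the calls in progress when level $0$ halts. Let $R_k$ be their radii and $v^{(k)}$ the points with which they halt. By (6) and induction, $\|v^{(k)}\|\le2R_k$ for $k<K$.

We show that at each level
$$\nabla L(v^{(k)})=-s^{(k)}+r^{(k)},$$
where $s^{(k)}\ge0$ vanishes on $F(\mathcal A)$ and $r^{(k)}$ is small. At level $0$, the halting test gives $\|r^{(0)}\|\le\sqrt m\,R_0$. For $k\ge1$, (5) and (6) give
$$\nabla L(v^{(k)})=\Theta\,\nabla L'(v^{(k-1)})+\kappa v^{(k-1)}+O(\eta MR_{k-1}).$$
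As $\Theta$ is diagonal and positive, we may take $s^{(k)}=\Theta s^{(k-1)}$, with
$$\|r^{(k)}\|\le(1+O(\eta))\|r^{(k-1)}\|+3\kappa R_{k-1}.$$

Let $Z$ be the value of $1+\|v\|$ when level $K$ started its last child. Then $R_0\le2\eta Z$, $\sum_{k<K}R_k\le Z/(16M)$, and $Z\le2(1+\|v^{(K)}\|)$. Since $(1+O(\eta))^K\le2$,
$$\|r^{(K)}\|\le(4\sqrt m\,\eta+\kappa/M)Z\le\kappa(1+\|v^{(K)}\|).$$
This is (11). The final point is feasible on the face of $\mathcal A$, so $\lambda\ge0$ and $s^T\lambda=0$.

For the last claim, let $v^*=(x^*,\lambda^*)$ have slack $s^*$. Subtract its optimality conditions from the vector in (11), and take the inner product with $v-v^*$. The terms in $C$ cancel. The term in $Q$ is nonnegative, and so is $-(s-s^*)^T(\lambda-\lambda^*)$. Hence
$$\|v\|^2\le\|v\|\|v^*\|+M^{-2}(1+\|v\|)(\|v\|+\|v^*\|),$$
which is false if $\|v\|>1+2\|v^*\|$. □

For a solvable problem, a single run thus satisfies the original optimality conditions to within $O(\varepsilon)(1+\|v^*\|)$.

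### 4.5. Solving the problem or indicating infeasibility

If $\lambda$ is large, the term $\varepsilon\lambda$ in (11) may hide a substantial violation. We deal with this by scaling the objective.

For a power of two $\omega\in[1,1/\varepsilon]$, apply Run to $(Q/\omega,C,p/\omega,b)$, and denote its output by $(x,\mu)$. Call the run *heavy* if the computed norms satisfy $\|\mu\|>4(1+\|x\|)$, and *light* otherwise. Thus $\|\mu\|\ge3(1+\|x\|)$ in a heavy run, and $\|\mu\|\le5(1+\|x\|)$ in a light run.

The complete algorithm is as follows.

1. If the run with $\omega=1$ is light, output $(x,\mu)$.
2. Otherwise, if the run with $\omega=1/\varepsilon$ is heavy, output its $\mu$ as a certificate of infeasibility.
3. Otherwise, bisect on $\log_2\omega$ to find a heavy run at $\omega/2$ and a light run at $\omega$. Output $(x,\omega\mu)$ from the light run.

**Lemma 7.** *If $(x_1,\mu_1)$ comes from a heavy run at $\omega/2$, and $(x_2,\mu_2)$ from a run at $\omega$, then $1+\|x_2\|=O(\|\mu_2\|)$.*

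**Proof.** Write (11) for both runs, and double the first row for the second run. The two first rows then have the same $Q$ and $p$. Multiply their difference by $x_1-x_2$, multiply the difference of the second rows by $\mu_1-2\mu_2$, and add.

The terms in $C$ cancel and the term in $Q$ is nonnegative. The slack terms contribute $2s_1^T\mu_2+s_2^T\mu_1\ge0$. After division by $\varepsilon$,
$$(x_1-2x_2)^T(x_1-x_2)+(\mu_1-\mu_2)^T(\mu_1-2\mu_2)\le O(M^{-2})Y^2,$$
where $Y=1+\|x_1\|+\|x_2\|+\|\mu_1\|+\|\mu_2\|$. The left side is at least
$$\|x_2\|^2-\tfrac54\|x_1\|^2+\tfrac12\|\mu_1\|^2-\tfrac52\|\mu_2\|^2 .$$
Since $1+\|x_1\|\le\frac13\|\mu_1\|$ and $M$ is large, it follows that $\|x_2\|^2+\|\mu_1\|^2=O(\|\mu_2\|^2)$. As $\|\mu_1\|\ge3$, the lemma follows. □

We can now prove the floating-point counterpart of Boland's theorem.

**Theorem 3.** *Let the SDQPP satisfy (1), and assume (A1), (A2) and (2). For every selection rule and every pattern of rounding errors, the algorithm stops after $O(\log\log(1/\eta))$ runs, each with fewer than $2^{m+1}$ activations. Its output satisfies (I) or (II) with $\delta=O(\varepsilon)$. With Householder QR,*
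$$\delta=O\bigl(N^8u\log^5(1/u)\bigr).$$

**Proof.** The counts follow from Theorem 1 and bisection. Let $r_1$ and $r_2$ be the two rows of the vector in (11), for the run that supplies the output.

Suppose this run is light. Put
$$\lambda=\omega\mu,\qquad\Delta p=\omega(\varepsilon x-r_1),\qquad\Delta b=r_2-\varepsilon\mu.$$
Then
$$Qx+p+\Delta p=C\lambda,\qquad C^Tx-(b+\Delta b)=s\ge0,\qquad\lambda\ge0,\qquad s^T\lambda=0.$$
These conditions are sufficient for optimality. Lightness gives $\|\Delta b\|=O(\varepsilon)(1+\|x\|)$ and $\|\Delta p\|=O(\varepsilon)\,\omega(1+\|x\|)$. Either $\omega=1$, or Lemma 7 gives $\omega(1+\|x\|)=O(\|\lambda\|)$. This proves (I).

Otherwise the run is heavy and $\omega=1/\varepsilon$. The first row gives
$$\|C\mu\|\le\varepsilon(1+2\|x\|)+\|r_1\|\le\varepsilon\|\mu\|.$$
The second row, with $s^T\mu=0$, gives
$$b^T\mu=x^TC\mu+\varepsilon\|\mu\|^2-r_2^T\mu\ge\tfrac12\varepsilon\|\mu\|^2>0.$$
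So (II) holds with $\Delta C=-C\mu\mu^T/\|\mu\|^2$. □

## 5. Conclusions

With regularization and nested recomputation of residuals, the dual-active-set method terminates in floating-point arithmetic under every selection rule. Its final error exceeds the unit roundoff only by a factor polynomial in the dimension and in the number of digits. It needs no rank determination and no simplex first phase. The bound on the activations in a run is twice the number of possible active sets.

The result has limitations. The step bound is exponential, as is the bound implicit in [5]; exponential examples are known for the related Lawson–Hanson method [7]. The error in (I) is normwise and relative to the computed solution. Unboundedness is not reported separately. Finally, we have not optimized the factor $N^8\log^5(1/u)$, which is too large to give a useful numerical bound in double precision.
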